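# The Least Diverse Batch of Permutations under the Position Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Bayesian optimization with the acquisition weighted kernel scores a batch of permutations by the product of its squared acquisition weights and a Gram determinant. We ask how small this determinant can be for the position kernel, and we answer exactly. For every kernel parameter $\tau>0$, any $B$ distinct permutations of $N$ items have determinant at least $(1-e^{-4\tau})^{h(B)}$, where $h(B)$ counts the ones in the binary expansions of $0,\dots,B-1$. The bound does not depend on $N$ and is attained whenever $N\ge2\lceil\log_2B\rceil$. When $B$ is a power of two, equality holds only for batches generated by disjoint adjacent swaps. We also find the largest determinant and the exact maximum information gain under a divisibility condition on $N$. Finally, we determine the sharp exponent of the acquisition weight that a maximizer of the batch objective can give up for diversity.

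## 1 Introduction

Schedules, routes and variable orderings are described by permutations, and their cost is often available only through a slow simulation. When several simulations can run at once, a batch should contain permutations that are promising and that do not duplicate one another.

Oh, Bondesan, Gavves and Welling [1] combine these two requirements in their method LAW. It maximizes the density of a determinantal point process (DPP), which factorizes into acquisition weights and a Gram determinant. On permutations they use the position kernel. They observe that the ratio of the largest to the smallest weight decides which factor dominates. To say how large this ratio has to be, one needs the range of the determinant.

Their analysis bounds this range at both ends. At the lower end, their eigenvalue theorem allows the determinant to be exponentially small in $NB$. This leaves a natural question: **which $B$ distinct permutations are the least diverse, and what is their determinant?**

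In this work we solve this problem for every value of the kernel parameter and every $B\le2^{\lfloor N/2\rfloor}$. A least diverse batch is obtained by counting in binary, with one adjacent swap for each digit. Its determinant is $B^{-\Theta(B)}$ for a fixed kernel parameter, however many items there are. The result is a determinantal edge-isoperimetric inequality, and the classical inequality for edges is its limit as correlations tend to zero.

The proof splits a batch according to the first item. On a hypercube such a split has two parts, and the induction is short. On permutations it has arbitrarily many parts, and a third part can lose more volume than the induction allows. We show that this happens only when the first two parts overlap imperfectly, and that the volume they retain covers the loss.

We then treat the easier upper end of the range and derive the consequences for LAW.

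## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. A *batch* is a set of distinct permutations. The Gram matrix of a kernel $K$ on $X$ is $K(X)$, and $\preceq$ is the positive semidefinite order.

### 2.1 Position Kernel

For $\pi\in S_N$, the item at position $k$ is $\pi(k)$. The position kernel [2] is

$$K(\pi,\pi')=\rho^{\,d(\pi,\pi')},\qquad d(\pi,\pi')=\sum_{i\in[N]}|\pi^{-1}(i)-\pi'^{-1}(i)|,\qquad \rho=e^{-\tau},\quad\tau>0 .$$

The eigenvalues of $K(X)$ are at least $\big(\frac{1-\rho}{1+\rho}\big)^N$ for every batch $X$ [1, Subsec. 3.3]. In particular, $K(X)$ is positive definite.

### 2.2 Acquisition Weighted Kernel

Let $v(\pi)=w(a(\pi))>0$ be the weight that LAW assigns to the acquisition value $a(\pi)$. With $K$ as the diversity gauge, the unnormalized DPP density of a batch is

$$J(X)=\det K(X)\prod_{\pi\in X}v(\pi)^2 .$$

This is the objective of the variant LAW-prior, and of LAW itself before any evaluation.

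In later rounds LAW uses the posterior covariance and builds the batch greedily. The first point maximizes $v$. Each further point maximizes $v$ times the posterior standard deviation given the data and the points already chosen.

For noise variance $\sigma^2$, the maximum information gain is $\gamma_T=\max_{|X|=T}\frac12\log\det(I+\sigma^{-2}K(X))$.

### 2.3 Binary Digit Sums

Let $\nu(i)$ be the number of ones in the binary expansion of $i$, and let $h(B)=\sum_{i=0}^{B-1}\nu(i)$. We use two classical facts [3, 4]. For integers $a,b\ge0$ and $B\ge1$,

$$h(a+b)\ge h(a)+h(b)+\min\{a,b\},\qquad h(B)\le\tfrac12B\log_2B. \tag{1}$$

The second is an equality when $B$ is a power of two.

## 3 Range of the Diversity

### 3.1 Least Diverse Batch

**Definition 3.1 (Swap cube).** Fix a permutation and $k$ pairwise disjoint pairs of adjacent positions. Swapping the entries in any subcollection of these pairs gives $2^k$ permutations. We call this batch a *swap cube*.

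**Theorem 3.2.** *For every $N$, every $\tau>0$ and every batch $X\subset S_N$ of size $B$,*

$$\det K(X)\ \ge\ (1-\rho^4)^{h(B)} .$$

*If $N\ge2\lceil\log_2B\rceil$, some batch attains equality. If $B$ is a power of two, equality holds if and only if $X$ is a swap cube.*

*Proof.* See Supp. Sec. A.

**Remark 3.3.** For $N=48$, $B=10$ and $\tau=0.01$, the eigenvalue bound of [1] gives a lower bound of about $10^{-1104}$. The true minimum is $(1-e^{-0.04})^{15}\approx10^{-21}$.

**Remark 3.4.** Let $e(X)$ count the pairs in $X$ that differ by one adjacent swap. As $\rho\to0$, we have $\log\det K(X)=-e(X)\rho^4+O(\rho^6)$. Thm. 3.2 therefore contains the edge-isoperimetric inequality $e(X)\le h(B)$.

**Remark 3.5.** The two-part case of the proof shows that the kernel $q^{\text{Hamming distance}}$, $0<q<1$, has determinant at least $(1-q^2)^{h(B)}$ on any $B$ distinct binary strings. This also covers the Mallows kernel, through the inversion indicators.

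The position kernel needs more. Embedding $d$ in a hypercube gives only $(1-\rho^2)^{h(B)}$. Treating the first item as a letter of a larger alphabet does not suffice either, because three letters with pairwise correlation $q$ have determinant $(1-q)^2(1+2q)<(1-q^2)^{h(3)}$.

### 3.2 Most Diverse Batch

**Theorem 3.6.** *Let $B\ge2$, $D_B=\frac{N^2(B+1)}{3B}$ and $r=\rho^{D_B}$. For every batch $X\subset S_N$ of size $B$ and every $s\ge0$,*

$$\det(sI+K(X))\le\big(s+1+(B-1)r\big)(s+1-r)^{B-1}.$$

*Suppose that $B!$ divides $N$, or that $B$ is prime and $B(B-1)$ divides $N$. Then there is a batch with all pairwise distances equal to $D_B$, and it attains equality for all $s$ and $\tau$.*

*Proof.* See Supp. Sec. B.

**Remark 3.7.** Taking $s=\sigma^2$ and $B=T$ gives

$$\gamma_T\le\tfrac12\log\big(1+\sigma^{-2}(1+(T-1)\rho^{D_T})\big)+\tfrac{T-1}2\log\big(1+\sigma^{-2}(1-\rho^{D_T})\big),$$

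with equality under either divisibility condition. The bound $\frac12A(T)$ of [1] is this expression with $\lfloor N^2/2\rfloor$ in place of $D_T$. It is strictly larger when $T\ge3$ and $N\ge4$.

### 3.3 Acquisition Weights

Define

$$\kappa=\tfrac14\log_2\frac1{1-\rho^4}.$$

By (1) and Thm. 3.2, $\det K(X)\ge B^{-2\kappa B}$. Let $\bar v(X)$ be the geometric mean of $v$ over $X$.

**Theorem 3.8.**

1. *If $X^*$ maximizes $J$ among batches of size $B$, then $\bar v(X^*)\ge B^{-\kappa}\,\bar v(Y)$ for every batch $Y$ of size $B$. For each $\tau$, no exponent smaller than $\kappa$ is valid for all $B$, $N$ and $v$.*
2. *Let $w_+>w_->0$. A batch with all weights $w_+$ scores at least as high under $J$ as a batch with all weights $w_-$, for all $N$ and all such pairs of batches of size $B$, if and only if*
$$w_+/w_-\ \ge\ (1-\rho^4)^{-h(B)/(2B)}.$$
3. *Consider greedy LAW with the posterior covariance, at any noise level. Suppose that $n$ distinct permutations have been evaluated or placed in the current batch, and let $Y$ be any set of $M\ge1$ other permutations. The next point $\pi$ satisfies*
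$$v(\pi)\ge(n+M)^{-\kappa(1+n/M)}\,\bar v(Y).$$

*Proof.* See Supp. Sec. C.

**Remark 3.9.** The threshold in part 2 equals $B^\kappa$ when $B$ is a power of two. So a weight ratio polynomial in the batch size is enough for any number of items. No fixed ratio is enough for all batch sizes and all $N$.

## 4 Related work

The factorization of a DPP into quality and diversity is described by Kulesza and Taskar [5]. Kathuria, Deshpande and Kohli [6] use DPPs for batch Bayesian optimization. The closest work to ours is [1], which supplies the objective and the two bounds that we sharpen.

For Gram matrices on the whole symmetric group, Zagier [7] computed the determinant of the Mallows kernel, and Mania et al. [8] studied the spectra of the Kendall and Mallows kernels. The matrix $K(S_N)$ is the Schur power of $[\rho^{|i-j|}]$, so its smallest eigenvalue is $(1-\rho^2)^{N-1}$ by Schur's theorem [9]. This improves the eigenvalue bound of [1], but the resulting determinant bound is still exponentially small in $NB$. Dimension-free bounds for inverting noise on the hypercube are known in population recovery [10, 11]. They are inequalities between norms and do not identify extremal sets.

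The function $h$ comes from the edge-isoperimetric theorem of Harper [12], Lindsey, Bernstein and Hart [3]. Splitting a set and applying (1) is Hart's method. Collares, Doolittle and Erde [13] study edge isoperimetry for the graph of adjacent swaps. Samorodnitsky [14] gives a different analytic extension of the hypercube inequality, in which subcubes maximize the mean exit time of a random walk. We know of no earlier determinantal version on either space.

Thm. 3.6 combines Plotkin's double counting [15] with a reduction to constant correlations similar to the one in [1].

## 5 Conclusion

We have determined the smallest Gram determinant of a batch of permutations under the position kernel, for all batch sizes up to $2^{\lfloor N/2\rfloor}$. The same batch is extremal for every kernel parameter, and its determinant does not depend on the number of items. Together with the upper bound, this quantifies the balance between quality and diversity in the acquisition weighted kernel.

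### 5.1 Limitations

For $B>2^{\lfloor N/2\rfloor}$ the lower bound still holds, but we do not determine the minimum. We classify the minimizers only when $B$ is a power of two. For the posterior covariance we prove Thm. 3.8(3) and do not claim that it is sharp.

Swap cubes need not minimize the information gain under noise. As $\sigma\to\infty$, that problem becomes the maximization of $\sum K(\pi,\pi')^2$. A swap cube of size $B=2^k$ gives $B^2((1+\rho^4)/2)^k$. A permutation together with $B-1$ of its neighbors gives at least $B^2\rho^8$, which is larger for large $k$.

---

# Supplementary Material

## A Least Diverse Batch

Throughout this section, $q=\rho^2$ and $\ell=-\log(1-q^2)$. We have to show that $-\log\det K(X)\le\ell\,h(B)$. The proof has four steps.

1. Split $X$ by the first item, and express the volume lost by each part through projections (Subsec. A.1).
2. Bound the losses of the five largest parts using the second position (Subsec. A.2).
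3. Bound the loss of every further part using all positions (Subsec. A.3).
4. Compare the total with the growth of $h$, and apply induction (Subsecs. A.4 and A.5).

### A.1 Splitting by the first item

Let $A_k(\pi)=\{\pi(1),\dots,\pi(k)\}$. Counting the cuts that each item crosses gives

$$d(\pi,\pi')=\sum_k|A_k(\pi)\triangle A_k(\pi')|. \tag{2}$$

Hence $K=\prod_kK_k$ with $K_k(\pi,\pi')=q^{|A_k(\pi)\setminus A_k(\pi')|}$. Each $K_k$ is positive semidefinite, because it is a product over items of two-point kernels with correlation $\rho$. Put $K'=\prod_{k\ge2}K_k$.

Let $B\ge2$. Deleting a first item shared by all members of $X$ does not change $K(X)$, and neither does relabeling the items. We may therefore assume that the nonempty parts

$$X_a=\{\pi\in X:\pi(1)=a\}$$

are $X_1,\dots,X_m$, with $m\ge2$ and sizes $B_1\ge\dots\ge B_m$. Within a part $K=K'$, and between parts $K=qK'$.

Choose vectors $\phi(\pi)$, $\pi\in S_N$, with Gram kernel $K'$. Let $W_a$ be the span of $\phi(X_a)$. It has dimension $B_a$ because $K(X_a)$ is positive definite. Let the columns of $U_a$ be an orthonormal basis of $W_a$, and let $P_a=U_aU_a^{\top}$. For $2\le j\le m$, define

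$$g(s)=\frac s{1-q+qs},\qquad \Sigma_j=\sum_{i<j}P_i,\qquad M_j=U_j^\top g(\Sigma_j)U_j,\qquad c_j=-\log\det(I-q^2M_j).$$

For $j>m$, set $B_j=c_j=0$. Any two choices of $\phi$ are isometric, so $c_j$ and $\operatorname{tr}(P_iP_j)$ do not depend on the choice. We also use the increasing function

$$\xi(t)=\log\Big(1+\frac{q^2t}{1+q+qt}\Big),\qquad t\ge0 .$$

**Lemma A.1.** *We have*

$$-\log\det K(X)=-\sum_a\log\det K(X_a)+\sum_{j\ge2}c_j , \tag{3}$$

*and $M_j\preceq g(U_j^\top\Sigma_jU_j)$. If $t\ge0$ and $\sum_{i<j}\operatorname{tr}(P_iP_j)\le(1+t)B_j$, then $c_j\le(\ell+\xi(t))B_j$.*

*Proof.* Write the matrix with columns $\phi(X_a)$ as $U_aR_a$, so that $K(X_a)=R_a^\top R_a$. With $U=[U_1\cdots U_m]$ and $R=\operatorname{diag}(R_a)$,

$$K(X)=R^\top\big((1-q)I+qU^\top U\big)R .$$

Take successive block Schur complements of the middle matrix. With $V=[U_1\cdots U_{j-1}]$, the $j$-th one is

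$$I-q^2U_j^\top V\big((1-q)I+qV^\top V\big)^{-1}V^\top U_j=I-q^2M_j,$$

because $VV^\top=\Sigma_j$. This proves (3).

Next, write

$$g(s)=\frac1q\Big(1-\frac{1-q}{1-q+qs}\Big). \tag{4}$$

Every positive definite $Z$ satisfies $U_j^\top Z^{-1}U_j\succeq(U_j^\top ZU_j)^{-1}$. Taking $Z=(1-q)I+q\Sigma_j$ gives the bound on $M_j$.

It follows that $c_j\le\operatorname{tr}\psi(U_j^\top\Sigma_jU_j)$, where

$$\psi(s)=-\log(1-q^2g(s))=\log\Big(1-\frac q{1+qs}\Big)-\log(1-q).$$

The function $\psi$ is increasing and concave, and $\psi(1+t)=\ell+\xi(t)$. Jensen's inequality for the eigenvalues gives the last claim. Q.E.D.

**Remark.** This lemma uses only that $K=K'$ within parts and $K=qK'$ between parts. With two parts it gives $c_2\le\ell B_2$. Splitting binary strings at a nonconstant coordinate and using (1) then proves the hypercube bound in Remark 3.5.

### A.2 The second position

Let $X_{ab}=\{\pi\in X:\pi(1)=a,\ \pi(2)=b\}$ and $n_{ab}=|X_{ab}|$. Take orthonormal vectors $e_S$ indexed by the sets of at most two items. For $a\ne b$, put

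$$f_a=\sqrt q\,e_\emptyset+\sqrt{1-q}\,e_{\{a\}},\qquad f_{a,b}=\sqrt q\,e_{\{b\}}+\sqrt{1-q}\,e_{\{a,b\}},\qquad z_{ab}=\sqrt q\,f_a+\sqrt{1-q}\,f_{a,b}.$$

Then $z_{ab}=z_{ba}$. The inner product $\langle z_{ab},z_{a'b'}\rangle$ is $1$, $q$ or $q^2$ according as the two pairs share two, one or no items. These vectors thus realize $K_2$, and in this subsection we take

$$\phi(\pi)=z_{\pi(1)\pi(2)}\otimes\chi(\pi),$$

where the vectors $\chi(\pi)$ in a Euclidean space $\mathcal H$ realize $\prod_{k\ge3}K_k$.

For fixed $a$, the vectors $f_a$ and $f_{a,b}$ are orthonormal. Every $x\in W_a$ can be written as

$$x=f_a\otimes\alpha+\sum_{b\ne a}f_{a,b}\otimes\beta_b,\qquad\|x\|^2=\|\alpha\|^2+\sum_{b\neq a}\|\beta_b\|^2 .$$

If $c\ne a$ and $y\in W_c$ has coefficients $\alpha',\beta'_b$, direct expansion gives

$$\langle x,y\rangle=\big\langle\sqrt q\,\alpha+\sqrt{1-q}\,\beta_c,\ \sqrt q\,\alpha'+\sqrt{1-q}\,\beta'_a\big\rangle+q\sum_{b\ne a,c}\langle\beta_b,\beta'_b\rangle . \tag{5}$$

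**Lemma A.2.** *For distinct $a,c\in[m]$ there are orthogonal projections $\Pi_{ac}$ on $W_a$, of rank $n_{ac}$, such that all unit vectors $x\in W_a$ and $y\in W_c$ satisfy*

$$\langle x,y\rangle^2\le\big(q+(1-q)\|\Pi_{ac}x\|^2\big)\big(q+(1-q)\|\Pi_{ca}y\|^2\big).$$

*Proof.* Define a quadratic form on $W_a$ by

$$Q_{ac}(x)=\|\sqrt q\,\alpha+\sqrt{1-q}\,\beta_c\|^2+q\sum_{b\ne a,c}\|\beta_b\|^2 .$$

By (5) and Cauchy–Schwarz, $\langle x,y\rangle^2\le Q_{ac}(x)Q_{ca}(y)$ and $Q_{ac}(x)\le\|x\|^2$.

On the span of $\phi(X_a\setminus X_{ac})$ we have $\beta_c=0$, so $Q_{ac}(x)=q\|x\|^2$ there. This subspace has codimension $n_{ac}$ in $W_a$. Hence at most $n_{ac}$ eigenvalues of $Q_{ac}$ exceed $q$, and none exceeds $1$. Let $\Pi_{ac}$ project onto $n_{ac}$ leading eigenvectors. Q.E.D.

**Lemma A.3.** *We have $c_2\le\ell B_2$, $\ c_3\le\frac43\ell B_3$ and $c_4+c_5\le\frac32\ell(B_4+B_5)$.*

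*Proof.* For a unit vector $x\in W_j$ and $i<j$, Lemma A.2 gives $\|P_ix\|^2\le q+(1-q)\|\Pi_{ji}x\|^2$. Summing over an orthonormal basis of $W_j$,

$$\operatorname{tr}(P_iP_j)\le qB_j+(1-q)n_{ji}.$$

Since $\sum_in_{ji}\le B_j$, Lemma A.1 applies with $t=(j-2)q$. The first two claims follow from $\xi(0)=0$ and

$$\xi(q)\le\frac{q^3}{1+q+q^2}\le\frac{q^2}3\le\frac\ell3.$$

For the third claim, $\xi(2q)\le\xi(3q)$ and $B_4\ge B_5$ imply

$$\xi(2q)B_4+\xi(3q)B_5\le\tfrac12\big(\xi(2q)+\xi(3q)\big)(B_4+B_5).$$

It remains to show that $\xi(2q)+\xi(3q)\le\ell$. Since $e^{\xi(pq)}=\frac{(1+q)(1+pq^2)}{1+q+pq^2}$, this is the nonnegativity of

$$\begin{aligned}&(1+q+2q^2)(1+q+3q^2)-(1-q^2)(1+q)^2(1+2q^2)(1+3q^2)\\&\qquad=q^2\big(1-3q+q^2(1-2q+5q^2)+12q^5+6q^6\big).\end{aligned}$$

We have $1-2q+5q^2\ge\frac45$, so it suffices to show $1+\frac45q^2+12q^5\ge3q$. The left side is convex for $q\ge0$. Its tangent at $q=\frac49$ has slope $\frac{32}{45}+\frac{15360}{6561}>3$ and intercept $1-\frac{64}{405}-\frac{49152}{59049}>0$. Q.E.D.

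The factor $\frac43$ is too large for the induction, because $h(3\cdot2^k)=3h(2^k)+2\cdot2^k$. The next lemma charges the excess of the third part to the permutations in $X_1\cup X_2$ that begin with neither $12$ nor $21$.

**Lemma A.4.** *Let $\Delta=B_1+B_2-n_{12}-n_{21}$ and $\eta=\frac12\log(1+q^2)$. Then*

$$c_2\le\ell B_2-\eta\,\big(\Delta-(B_1-B_2)\big)_+,\qquad c_3\le\ell B_3+\eta\min\{\Delta,B_3\}. \tag{6}$$

*Consequently, $c_2+c_3\le\ell\big(B_2+B_3+\frac12\min\{B_1-B_2,B_3\}\big)$.*

*Proof.* **The second part.** A singular value decomposition of $U_1^\top U_2$ gives orthonormal vectors $x_i\in W_1$ and $y_i\in W_2$, $i\in[B_2]$, with singular values $r_i=\langle x_i,y_i\rangle$. Since $g(P_1)=P_1$,

$$c_2=-\sum_i\log(1-q^2r_i^2). \tag{7}$$

Put $p_i=1-\frac12\big(\|\Pi_{12}x_i\|^2+\|\Pi_{21}y_i\|^2\big)\in[0,1]$. Lemma A.2 and the AM–GM inequality give $r_i\le(1-p_i)+p_iq$.

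The function $r\mapsto-\log(1-q^2r^2)$ is convex and increasing on $[0,1]$. It equals $\ell$ at $r=1$ and $\ell-2\eta$ at $r=q$. So the $i$-th term of (7) is at most $\ell-2\eta p_i$. The sum $2\sum_ip_i$ is nonnegative, and

$$2\sum_ip_i\ge2B_2-n_{12}-n_{21}=\Delta-(B_1-B_2).$$

This proves the first bound in (6). For the second we may assume $m\ge3$.

**Each eigenvalue of $M_3$ contributes at most $\ell+\eta$ to $c_3$.** For $x\in W_3$ and $c\in\{1,2\}$, (5) gives

$$\|P_cx\|^2\le\|\sqrt q\,\alpha+\sqrt{1-q}\,\beta_c\|^2+q^2\sum_{b\ne3,c}\|\beta_b\|^2 .$$

The unit vectors $(\sqrt q,\sqrt{1-q},0)$ and $(\sqrt q,0,\sqrt{1-q})$ have inner product $q$. The two first terms therefore sum to at most $(1+q)(\|\alpha\|^2+\|\beta_1\|^2+\|\beta_2\|^2)$. Using also $2q^2\le1+q+q^2$, we get

$$\|P_1x\|^2+\|P_2x\|^2\le(1+q+q^2)\|x\|^2.$$

The left side is also at most $2\|x\|^2$. Put $t=\min\{1,q+q^2\}$. By Lemma A.1, $M_3\preceq g(1+t)I$, so each eigenvalue contributes at most $\ell+\xi(t)$.

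With $u=\frac{q^2t}{1+q+qt}$, the inequality $\xi(t)\le\eta$ reads $2u+u^2\le q^2$. There are two cases.

- If $q^2\ge\frac13$, use $u\le\frac{q^2}{1+2q}$. It suffices that $2(1+2q)+q^2\le(1+2q)^2$, which is $1\le3q^2$.
- If $q^2\le\frac13$, use $u\le\frac{q^3}{1+q^2}$. Then $\frac{2u+u^2}{q^2}\le\frac{2q}{1+q^2}+\frac{q^4}{(1+q^2)^2}\le\frac{\sqrt3}2+\frac1{16}<1$.

**At most $\Delta$ eigenvalues of $M_3$ exceed $1$.** Let $\Sigma^0$ be the sum of the projections onto the spans of $\phi(X_{12})$ and $\phi(X_{21})$. The difference $\Sigma_3-\Sigma^0$ has rank at most $\Delta$. By (4) and the resolvent identity, so does $g(\Sigma_3)-g(\Sigma^0)$.

Let $E$ project onto $z_{12}\otimes\mathcal H$. The range of $\Sigma^0$ lies in this subspace and $\|\Sigma^0\|\le2$, so $g(\Sigma^0)\preceq\frac2{1+q}E$. For $x\in W_3$,

$$\|Ex\|^2=\big\|q^{3/2}\alpha+q\sqrt{1-q}\,(\beta_1+\beta_2)\big\|^2\le q^2(2-q)\|x\|^2\le q\|x\|^2 .$$

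Thus $U_3^\top g(\Sigma^0)U_3\preceq\frac{2q}{1+q}I\preceq I$. The matrix $M_3$ differs from it by rank at most $\Delta$, which proves the claim. An eigenvalue at most $1$ contributes at most $\ell$, so the second bound in (6) follows.

Finally, $\min\{\Delta,B_3\}-(\Delta-\delta)_+\le\min\{\delta,B_3\}$ for $\delta=B_1-B_2$, and $\eta\le\ell/2$. Adding the two bounds in (6) gives the last statement. Q.E.D.

### A.3 All positions

The parameter $t=(j-2)q$ used in Lemma A.3 grows with $j$. A maximum principle along the positions gives a bound that does not.

**Lemma A.5.** *For $j\ge6$, we have $c_j\le2\ell B_j$.*

*Proof.* We may assume $j\le m$, so $N\ge6$. Let $u_1,\dots,u_{N-1}$ be a basis of $\mathbb R^{N-1}$ with Gram matrix $G=[\rho^{|k-l|}]$. Omitting $K_1$ merges the first two positions, so we may take

$$\phi(\pi)=\bigotimes_{c\in[N]}u_{\max\{\pi^{-1}(c)-1,\,1\}} .$$

Write $(Z)_c$ for a matrix $Z$ acting on the factor $c$. For $\pi\in X_c$ that factor is $u_1$, so $P_c\preceq(u_1u_1^\top)_c$.

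Fix a unit vector $x\in W_j$ and define

$$\Gamma_{kl}=\sum_{c\ne j}\big\langle x,(u_ku_l^\top)_c\,x\big\rangle .$$

The matrix $\Gamma$ is positive semidefinite, being a sum of Gram matrices of contractions of $x$. Moreover, $\sum_{i<j}\|P_ix\|^2\le\Gamma_{11}$.

Let $u_k^*=\sum_l(G^{-1})_{kl}u_l$ be the dual basis. For $\pi\in X_j$, the factors $c\ne j$ of $\phi(\pi)$ are $u_1,\dots,u_{N-1}$, each occurring once. The operator $\sum_{c\ne j}(u_ku_k^{*\top})_c$ counts the occurrences of $u_k$, so it fixes $x$. Hence

$$\sum_l(G^{-1})_{kl}\Gamma_{kl}=1\qquad\text{for every }k. \tag{8}$$

The matrix $(1-\rho^2)G^{-1}$ is tridiagonal, with off-diagonal entries $-\rho$ and diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$.

Let $\Gamma_*$ be the largest diagonal entry of $\Gamma$. It bounds all entries in absolute value. Equation (8) at an index attaining $\Gamma_*$ gives $(1-\rho)^2\Gamma_*\le1-\rho^2$. Equation (8) at $k=1$ then gives

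$$\Gamma_{11}=1-\rho^2+\rho\,\Gamma_{12}\le1-\rho^2+\rho\,\frac{1+\rho}{1-\rho}=1+t,\qquad t=\frac{\rho(1+q)}{1-\rho}.$$

By Lemma A.1, it remains to check $\xi(t)\le\ell$. This is equivalent to $t(1-q-q^2)\le1+q$, that is, to $2\rho\le1+\rho^3+\rho^5$. By AM–GM,

$$1+\rho^3+\rho^5\ge\tfrac13+\tfrac13+\tfrac13+2\rho^4\ge4\big(\tfrac2{27}\big)^{1/4}\rho>2\rho .$$

Q.E.D.

### A.4 An inequality for digit sums

Lemmas A.3, A.4 and A.5 give $\sum_{j\ge2}c_j\le\ell F$, where

$$F=B_2+B_3+\tfrac12\min\{B_1-B_2,B_3\}+\tfrac32(B_4+B_5)+2\sum_{j\ge6}B_j .$$

**Lemma A.6.** *For integers $B_1\ge B_2\ge\dots\ge0$ with sum $B$, we have $h(B)\ge\sum_jh(B_j)+F$.*

*Proof.* Put

$$\Lambda=B_1-\tfrac12\min\{B_1-B_2,B_3\}-\tfrac12(B_4-B_5),$$

so that $F=B+\sum_{j\ge5}B_j-\Lambda$. Bounding the minimum by $B_3$ gives $\Lambda\ge B_1-B_3$. Bounding it by $B_1-B_2$ gives

$$\Lambda\ge B_2-\tfrac12(B_4-B_5)\ge\max\{B_2-B_4,\ B_5\}.$$

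Start with four bins of loads $B_1,\dots,B_4$. Add $B_5,B_6,\dots$ in turn, each to a currently lightest bin. We claim that the sorted loads $L_1\ge L_2\ge L_3\ge L_4$ always satisfy

$$\max\{L_1-L_3,\ L_2-L_4\}\le\Lambda .$$

This holds at the start. Suppose that $L_4$ is replaced by $L=L_4+B_j$, where $B_j\le\Lambda$. The two new differences are as follows.

| Case | New differences |
|---|---|
| $L\le L_3$ | $L_1-L_3,\quad L_2-L$ |
| $L_3<L\le L_2$ | $L_1-L,\quad L_2-L_3$ |
| $L_2<L\le L_1$ | $L_1-L_2,\quad L-L_3$ |
| $L_1<L$ | $L-L_2,\quad L_1-L_3$ |

Each is at most an old difference or at most $B_j$, which proves the claim.

When $B_j$ is added, the bin already has load at least $B_j$. By (1), the final loads satisfy

$$\sum_{i=1}^4h(L_i)\ge\sum_jh(B_j)+\sum_{j\ge5}B_j .$$

Now merge $L_1$ with $L_4$, merge $L_2$ with $L_3$, and merge the results. Three applications of (1) give

$$\begin{aligned}h(B)-\sum_ih(L_i)&\ge L_4+L_3+\min\{L_1+L_4,\ L_2+L_3\}\\&=B-\max\{L_2-L_4,\ L_1-L_3\}\ \ge\ B-\Lambda .\end{aligned}$$

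Adding the last two displays proves the lemma. Q.E.D.

### A.5 Proof of Theorem 3.2

**The inequality.** We use induction on $B$, for all $N$ at once. The case $B=1$ is trivial. For $B\ge2$, every part is smaller than $X$. By (3) and Lemma A.6,

$$-\log\det K(X)\le\ell\sum_ah(B_a)+\ell F\le\ell\,h(B).$$

**Attainment.** Let $k=\lceil\log_2B\rceil$ and $N\ge2k$. For $0\le i<B$, obtain $\pi_i$ from the identity by swapping positions $2p-1$ and $2p$ whenever the $p$-th binary digit of $i$ is one. The Gram matrix of these permutations is the leading $B\times B$ submatrix of

$$\begin{pmatrix}1&q\\q&1\end{pmatrix}^{\otimes k},\qquad\text{which has Cholesky factor}\qquad\begin{pmatrix}1&0\\q&\sqrt{1-q^2}\end{pmatrix}^{\otimes k}.$$

The diagonal entry of this factor at index $i$ is $(1-q^2)^{\nu(i)/2}$, so the determinant is $(1-q^2)^{h(B)}$. Every swap cube has the full tensor power as its Gram matrix, so it also attains equality.

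**The case of equality.** Let $B=2^k$ and suppose that equality holds. We use induction on $k$, the case $k=0$ being trivial. The inequality for each part, together with (1) and (3), gives

$$\sum_{j\ge2}c_j\ge\ell H,\qquad H=\tfrac12\sum_aB_a\log_2\frac B{B_a}. \tag{9}$$

As a function of $(B_1,B_2,\dots)$, $H$ is concave and homogeneous of degree one, hence superadditive. Decomposing this vector into multiples of the vectors $(1,\dots,1,0,\dots)$ gives

$$H\ge\sum_p(B_p-B_{p+1})\,\tfrac12p\log_2p .$$

On the other hand, Lemmas A.3 and A.5 and summation by parts give

$$\sum_{j\ge2}c_j\le\ell\sum_p(B_p-B_{p+1})\,C_p,$$

where $C_1=0$, $C_2=1$, $C_3=\frac73$, $C_4=\frac{23}6$ and $C_p=2p-\frac{14}3$ for $p\ge5$.

We have $C_p<\frac12p\log_2p$ for every $p\ge3$. For $p=3,4,5,6$ the right side is at least $2.37,\ 4,\ 5.8,\ 7.7$, and for $p\ge6$ its derivative exceeds $2$. Hence (9) forces $m=2$.

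For $m=2$, strict concavity of the binary entropy gives $H\ge B_2$, with equality only if $B_1=B_2$. Since $c_2\le\ell B_2$, we conclude that $B_1=B_2$, that $c_2=\ell B_2$, and that both parts attain equality. By (6), $\Delta=0$, so every member of $X$ begins with $12$ or $21$. By (7), every $r_i$ equals $1$, so $W_1=W_2$.

Swapping the first two entries of $\pi$ does not change $\phi(\pi)$, and the vectors $\phi(\pi)$ with $\pi(1)=1$ are linearly independent. Hence $W_1=W_2$ implies that this swap maps $X_2$ onto $X_1$. By induction, $X_1$ is a swap cube. Its members agree in the first two positions, so its swaps avoid these positions. Therefore $X$ is a swap cube. Q.E.D.

## B Most Diverse Batch

*Proof of Theorem 3.6.* **Mean distance.** Let $t_{ik}$ be the number of $\pi\in X$ with $i\in A_k(\pi)$, so that $\sum_it_{ik}=kB$. Let $\varphi$ be the piecewise linear interpolation of $t(B-t)$ at the integers of $[0,B]$. It is concave, vanishes at both ends, and has integral $B(B^2-1)/6$. By (2),

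$$\sum_{\pi,\pi'\in X}d(\pi,\pi')=2\sum_{k,i}\varphi(t_{ik})\le2N\sum_k\varphi\Big(\frac{kB}N\Big)\le\frac{2N^2}B\int_0^B\varphi=\frac{N^2(B^2-1)}3 .$$

The first inequality is Jensen's. The second holds because the trapezoidal rule underestimates the integral of a concave function. So the mean distance between distinct members of $X$ is at most $D_B$. By convexity, the mean off-diagonal entry $\bar r$ of $K(X)$ is at least $r$.

**Determinant.** Average $K(X)$ over all simultaneous reorderings of its rows and columns. Concavity of $\log\det$ gives

$$\det(sI+K(X))\le\big(s+1+(B-1)\bar r\big)(s+1-\bar r)^{B-1}.$$

The right side is decreasing in $\bar r\in[0,1]$, which proves the bound. Equality holds when all pairwise distances equal $D_B$.

**Construction.** Write $N=BM$ and label the items by $(p,u)\in[M]\times\mathbb Z_B$. Choose permutations $\omega_1,\dots,\omega_M$ of $\mathbb Z_B$ such that, for all $b\ne b'$, the differences $\omega_p(b)-\omega_p(b')$ take each nonzero value equally often. This is possible in both cases of the theorem.

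- If $(B-1)!$ divides $M$, use all permutations fixing $0$ equally often. Their differences have the same distribution as those of a uniform permutation, since subtracting a constant preserves differences.
- If $B$ is prime and $B-1$ divides $M$, use all multiplications by a nonzero residue equally often.

For $b\in\mathbb Z_B$, let $\pi_b$ place the item $(p,u)$ at position $M\cdot\big((u+\omega_p(b))\bmod B\big)+p$. With $\delta_p=(\omega_p(b)-\omega_p(b'))\bmod B$,

$$d(\pi_b,\pi_{b'})=M\sum_{p}2\delta_p(B-\delta_p)=M^2\,\frac{B(B+1)}3=D_B .$$

Q.E.D.

## C Acquisition Weights

*Proof of Theorem 3.8.* By Hadamard's inequality, $\det K(X)\le1$ for every batch. By Thm. 3.6, for fixed $B$ and $\tau$ there are batches with determinant arbitrarily close to $1$, for suitably large $N$.

**Part 1.** The inequality follows from

$$\bar v(X^*)^{2B}\ge J(X^*)\ge J(Y)\ge B^{-2\kappa B}\,\bar v(Y)^{2B}.$$

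For sharpness, fix $\varepsilon\in(0,\frac12)$ and let $B$ be a large power of two. Take $N$ such that $S_N$ contains a swap cube $Y$ of size $B$ and a batch of size $B$ with determinant above $\frac12$. Set $v=(\varepsilon B)^\kappa>1$ on $Y$ and $v=1$ elsewhere. Then $J(X^*)>\frac12$.

Let $p=|X^*\cap Y|$ and suppose $p\ge2\varepsilon B$. To bound $J(X^*)$ from above, we need an upper bound on the determinant of $p$ points of $Y$.

Write $B=2^k$. The eigenvalues of $K(Y)$ are $(1+q)^{k-i}(1-q)^i$, with multiplicities $\binom ki$. Their logarithms have mean $-2\kappa\log B$ and variance $C^2k$, where $C=\frac12\log\frac{1+q}{1-q}$. By interlacing, $\det K(X^*\cap Y)$ is at most the product of the $p$ largest eigenvalues. By Cauchy–Schwarz,

$$\log\det K(X^*\cap Y)\le-2\kappa p\log B+C\sqrt{pBk}.$$

The choice of $\varepsilon$ above is still free, and we now let it depend on $B$ by taking $\varepsilon=e^{-k^{3/4}}$. We still have $\varepsilon B>1$ for large $k$. Fischer's inequality gives $\det K(X^*)\le\det K(X^*\cap Y)$, so

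$$\log J(X^*)\le-2\kappa p\,k^{3/4}+C\sqrt{pBk}.$$

If $p\ge Bk^{-1/4}$, the right side is at most $p\,(-2\kappa k^{3/4}+Ck^{5/8})$. This is below $-\log2$ for large $k$, contradicting $J(X^*)>\frac12$. Thus $p/B\le\max\{2\varepsilon,k^{-1/4}\}\to0$, and

$$\frac{\bar v(X^*)}{\bar v(Y)}=(\varepsilon B)^{-\kappa(1-p/B)}=B^{-\kappa+o(1)}.$$

**Part 2.** A batch with all weights $w_+$ scores at least $w_+^{2B}(1-\rho^4)^{h(B)}$, and a batch with all weights $w_-$ scores at most $w_-^{2B}$. This proves sufficiency.

For necessity, give weight $w_+$ to a batch attaining equality in Thm. 3.2, and weight $w_-$ to all other permutations. When $(2B)!$ divides $N$, Thm. 3.6 provides $2B$ permutations at pairwise distance $D_{2B}$. At least $B$ of them have weight $w_-$, and the score of $B$ such permutations tends to $w_-^{2B}$ as $N\to\infty$.

**Part 3.** The first point of a batch maximizes $v$, so the claim holds for it. For a later point, let $Z$ be the set of the $n$ permutations evaluated or already chosen, and let $\varsigma(\cdot)\le1$ be the current posterior standard deviation. It is at least the standard deviation given exact observations on $Z$. Hadamard's inequality for the Schur complement gives

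$$\prod_{y\in Y}\varsigma(y)^2\ge\frac{\det K(Z\cup Y)}{\det K(Z)}\ge(n+M)^{-2\kappa(n+M)} .$$

A maximum is at least a geometric mean, so the greedy choice $\pi$ satisfies

$$v(\pi)\ge v(\pi)\varsigma(\pi)\ge\max_{y\in Y}v(y)\varsigma(y)\ge(n+M)^{-\kappa(1+n/M)}\,\bar v(Y).$$

Q.E.D.
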